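# Locking the Equilibrium Play in Well-Founded Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how firmly the equilibrium play of an extensive game with perfect information can be fixed by a small change of the payoffs. We show that for well-founded games with bounded payoffs, every ball of radius $r$ in the supremum norm contains a ball of radius $r/3$ on which all pure subgame perfect equilibria, exact or sufficiently accurate, yield the same play. The constant depends neither on the game tree nor on the number of players, and it is optimal already for finite two-player games. We deduce that on each well-founded tree all bounded payoff functions outside a $\sigma$-porous set give exactly one subgame perfect equilibrium. We also characterize the well-founded trees on which the bounded games without such an equilibrium are nowhere dense.

## 1 Introduction

Backward induction is sensitive to errors in the payoffs. A player who is nearly indifferent between two actions may switch after a tiny change. This can matter greatly to the players who move before him, and so alter the whole play. In infinite games a tiny change can also destroy all subgame perfect equilibria.

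The customary remedy for ties is to perturb the payoffs so that they become injective. This gives little protection against errors. A perturbation of size $r$ can separate $N$ tied leaves only by about $r/N$, and cannot separate infinitely many of them uniformly at all.

The aim of this paper is to answer the following question. Suppose that we may change each payoff by at most $r$. Can we do it so that the equilibrium play withstands all further changes smaller than a fixed fraction of $r$, however large the game is? The natural setting is that of the *well-founded games* studied by Apt and Simon [2, 3], in which all plays are finite but the branching and the lengths of the plays need not be bounded. As in [2], there are finitely many players, strategies are pure and there are no chance moves. We assume that the payoffs are bounded.

The answer is positive. Every ball of payoff functions of radius $r$ contains a ball of radius $r/3$ on which the equilibrium play is constant, and $1/3$ cannot be increased. The proof rests on a combinatorial fact: in a game with finitely many outcomes one can make the equilibrium play unique by fining one player at each leaf but one, always by the same amount.

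This result bears on the existence problem considered in [2]. It is shown there that a well-founded game with injective payoffs has at most one subgame perfect equilibrium, but such a game may have none. We prove that a typical bounded game, in a sense stronger than that of Baire category, has exactly one. Whether the games without an equilibrium are even nowhere dense depends on the tree alone: it is so iff there is a finite bound on the nesting of infinite branching.

We found no size-independent result of this kind in the literature, even for finite games. The closest tool is the payoff equivalence theorem [2, Theorem 13]. It applies once the payoffs are rounded and the distinct outcomes are separated, but for $n$ players with payoffs in $[0,1]$ this gives a separation of order $r^n$ and does not single out a play. The classic existence results for infinite action sets, such as [6], assume compactness and continuity. Without compactness, approximate equilibria are obtained by rounding the payoffs, see, e.g., [4]. Generic solvability is known for optimization problems, where $\sigma$-porosity was established in [5], and for supinf problems [7].

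Our construction uses two existing ideas. One is the worst-case treatment of ties: for finite games the selection $M$ below corresponds to the 'recursive-consistent' cautious rule of [8]. The other is to punish the last player who deviated, as in the simple penal codes of [1]. The strategic use of ties was studied in [9].

In the next section we introduce the relevant concepts. In Section 3 we prove the main result, show that it is optimal, and show that it fails if one wants to fix the strategies instead of the play. Section 4 deals with the existence of subgame perfect equilibria.

## 2 Preliminaries on well-founded games

An ***arena*** for the players $1,\dots,n$ consists of a rooted tree $T$ without infinite paths and a function $\mathit{turn}$ that assigns a player to each non-leaf node. The tree may have any cardinality, and we use the axiom of choice. We write $Z$ for the set of leaves and $C(v)$ for the set of children of $v$. The ***depth*** of a node is its distance from the root. Each node has an ordinal ***rank*** that exceeds the ranks of its children, so we can argue by induction on the rank.

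A ***game*** on a given arena is a function $p=(p_1,\dots,p_n):Z\to\mathbb R^n$. Its values are called ***outcomes***. The bounded games form a Banach space $\mathcal P$ with the norm $\|p\|:=\sup_{i,z}|p_i(z)|$. A ***ball*** is always an open ball $B(p,r)$ in $\mathcal P$. Note that $B(q,r')\subseteq B(p,r)$ iff $\|q-p\|\le r-r'$.

A ***joint strategy*** $s$ assigns a child $s(v)$ to each non-leaf node $v$. We denote by $s^v$ its restriction to the subgame rooted at $v$, and by $\mathit{leaf}(s^v)$ the leaf reached from $v$ by following $s$. We say that $s$ ***ends in*** the leaf that it reaches from the root. It is a ***subgame perfect equilibrium*** if in no subgame a player can gain by changing only his own moves.

Let $\varepsilon\ge0$. We call $s$ an ***$\varepsilon$-solution*** of $p$ if for all non-leaf nodes $v$ and all $w\in C(v)$
$$p_j(\mathit{leaf}(s^v))\ \ge\ p_j(\mathit{leaf}(s^w))-\varepsilon,\qquad\text{where } j=\mathit{turn}(v).$$
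So an error of $\varepsilon$ is allowed at every move. In particular, each subgame perfect $\varepsilon$-equilibrium in the usual sense is an $\varepsilon$-solution. We need two known facts.

**Lemma 1** ([2, Lemma 6 and Corollary 9]).

1. *The subgame perfect equilibria of a well-founded game are exactly its $0$-solutions.*
2. *If a well-founded game has finitely many outcomes, then it has a subgame perfect equilibrium.*

A $0$-solution of $q$ is a $2\|p-q\|$-solution of $p$. So by rounding the payoffs we see that every $p\in\mathcal P$ has an $\varepsilon$-solution for every $\varepsilon>0$.

We say that $p\in\mathcal P$ is ***locked on*** the leaf $z$ if for some $\varepsilon>0$ all $\varepsilon$-solutions of $p$ end in $z$. All subgame perfect equilibria of $p$ then end in $z$. By the above remark $z$ is uniquely determined even if there are none. A game is ***locked*** if it is locked on some leaf.

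**Example 2.** In the Ultimatum game player 1 demands $x\in[0,100]$. Player 2 accepts, which yields $(x,100-x)$, or rejects, which yields $(0,0)$. This game has a unique subgame perfect equilibrium, but it is not locked: accepting everything and demanding any $x\ge100-\varepsilon$ is an $\varepsilon$-solution. If we lower the payoff of player 1 at the leaf with the outcome $(100,0)$, however slightly, no subgame perfect equilibrium is left. $\Box$

A ***selection*** $W$ assigns to each non-leaf node $v$ a non-empty set $W(v)\subseteq C(v)$. Let $Z_W(v)$ be the set of leaves that can be reached from $v$ by moving at each node $y$ to an element of $W(y)$. For a leaf $z$ we have $Z_W(z)=\{z\}$.

Given $h>0$, we call $W$ ***$h$-strict*** for $p$ if for all non-leaf nodes $v$, $w\in W(v)$, $w'\in C(v)\setminus W(v)$, $z\in Z_W(w)$ and $z'\in Z_W(w')$
$$p_j(z)\ \ge\ p_j(z')+h,\qquad\text{where } j=\mathit{turn}(v).$$

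**Lemma 3.** *Suppose that $W$ is $h$-strict for $p\in\mathcal P$ and let $u\in B(p,h/2)$.*

1. *For some $\varepsilon>0$, every $\varepsilon$-solution $s$ of $u$ satisfies $s(v)\in W(v)$ at all non-leaf nodes $v$.*
2. *If all sets $W(v)$ are finite, then $u$ has a subgame perfect equilibrium.*

**Proof.** The selection $W$ is $g$-strict for $u$, where $g:=h-2\|u-p\|>0$.

(1) Take $\varepsilon\in(0,g)$ and proceed by induction on the rank of $v$. By the induction hypothesis $\mathit{leaf}(s^w)\in Z_W(w)$ for all $w\in C(v)$. If $s(v)\notin W(v)$, then moving to an element of $W(v)$ gains at least $g>\varepsilon$, a contradiction.

(2) Define $s$ by induction on the rank. For $j=\mathit{turn}(v)$ let $s(v)$ maximize $u_j(\mathit{leaf}(s^w))$ over the finitely many $w\in W(v)$. By strictness it is a maximizer over all of $C(v)$. So $s$ is a $0$-solution. $\Box$

## 3 Locking the play

We begin with a game $p$ that has finitely many outcomes and traverse its tree twice.

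First we define a vector $x(v)\in\mathbb R^n$ by induction on the rank of $v$. For a leaf $z$ let $x(z):=p(z)$. For a non-leaf node $v$ with $j=\mathit{turn}(v)$ let
$$M(v):=\operatorname*{argmax}_{w\in C(v)}x_j(w),\qquad x_i(v):=\min_{w\in M(v)}x_i(w)\quad(i=1,\dots,n).$$
All values $x_i(w)$ lie in the finite set $p_i(Z)$, so the maxima and minima exist. Note that $x_j(v)=\max_{w\in C(v)}x_j(w)$. Informally, each player expects all ties to be broken against him. The vector $x(v)$ need not be an outcome.

Next, starting from the root, we give each node $v$ a ***label*** $\lambda(v)\in\{0,1,\dots,n\}$. The root gets the label $0$. Suppose that the non-leaf node $v$ has the label $i$. Choose a ***favoured*** child $f(v)\in M(v)$, arbitrarily if $i=0$, and such that $x_i(f(v))=x_i(v)$ otherwise. For $w\in C(v)$ put
$$\lambda(w):=\begin{cases}\lambda(v)&\text{if } w=f(v),\\ \mathit{turn}(v)&\text{otherwise.}\end{cases}$$
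So a non-zero label names the last player who did not move to the favoured child. The nodes labelled $0$ form a single path, which ends in a leaf $z^*$ since $T$ is well-founded.

For $h>0$ let $p[h]$ be the game in which at each leaf the player named by the label pays the fine $h$:
$$p[h]_i(z):=\begin{cases}p_i(z)-h&\text{if }\lambda(z)=i,\\ p_i(z)&\text{otherwise.}\end{cases}$$
Finally, define the selection $K$ by
$$K(v):=\begin{cases}M(v)&\text{if }\lambda(v)=\mathit{turn}(v),\\ \{f(v)\}&\text{otherwise.}\end{cases}$$
The only leaf that can be reached from the root by following $K$ is $z^*$.

**Lemma 4.** *Let $v$ be a non-leaf node and $j=\mathit{turn}(v)$. Let $w\in K(v)$, $w'\in C(v)\setminus\{w\}$, $z\in Z_K(w)$ and $z'\in Z_K(w')$. Then for all $h>0$*
$$p[h]_j(z)\ge p[h]_j(z'),$$
*and the inequality is strict if $w'\notin K(v)$.*

**Proof.** Consider any move from a node $y$ to a node $y'\in K(y)$. In both cases of the definition of $K$:

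- $\lambda(y')=\lambda(y)$,
- $x_i(y')\ge x_i(y)$ for all players $i$, since $y'\in M(y)$,
- $x_i(y')=x_i(y)$ if $i=\lambda(y)\neq0$.

By iterating this, for every node $y$ and every leaf $a\in Z_K(y)$ we get
$$\lambda(a)=\lambda(y),\qquad p_i(a)\ge x_i(y)\ \text{ for all } i,\qquad p_i(a)=x_i(y)\ \text{ if } i=\lambda(y)\ne0.\tag{1}$$

*Case 1.* $\lambda(v)=j$.

All children of $v$ have the label $j$. By (1), $p[h]_j(z)=x_j(w)-h$ and $p[h]_j(z')=x_j(w')-h$. Both claims follow, since $K(v)=M(v)$ is the set of children that maximize $x_j$.

*Case 2.* $\lambda(v)\neq j$.

Then $w=f(v)$, $\lambda(w)\ne j$ and $\lambda(w')=j$. By (1) and the fact that $w\in M(v)$,
$$p[h]_j(z)=p_j(z)\ge x_j(w)\ge x_j(w')>x_j(w')-h=p[h]_j(z').\qquad\Box$$

**Theorem 5.** *In every well-founded game with finitely many outcomes one can choose a leaf $z^*$, and one player at each other leaf, with the following property. For every $h>0$, if the chosen players are fined $h$ at their leaves, then all subgame perfect equilibria end in $z^*$.*

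**Proof.** The game $p[h]$ has finitely many outcomes, so by Lemma 4 the selection $K$ is $g$-strict for it for some $g>0$. Now apply Lemma 3(1) with $u=p[h]$. $\Box$

The point is that the fines do not accumulate. A player who is already being punished may remain indifferent between several actions. We do not need to control his choice, because $x$ already accounts for the worst that he can do to the others. For finite games the construction takes $O(n)$ operations per node.

**Example 6.** Player 1 chooses between the nodes $v$ and $v'$. At each of them player 3 chooses between the outcomes $(1,0,0)$ and $(0,1,0)$. Here $x(v)=x(v')=(0,0,0)$, which is not an outcome.

Let us favour $v$ and then its leaf $(0,1,0)$. Then $v'$ has the label 1, so its favoured child has to be its leaf $(0,1,0)$. Player 1 is fined at that leaf and player 3 is fined at both leaves $(1,0,0)$. As a result player 3 strictly prefers the favoured child at both nodes, and player 1 strictly prefers $v$. $\Box$

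We now pass to arbitrary bounded games. The next lemma also allows us to break some of the ties that $K$ leaves open.

**Lemma 7.** *Let $p\in\mathcal P$, let $r>0$, let $d\ge0$ be an integer, and put $h:=2r/(d+3)$. Let $q$ result from rounding each payoff of $p$ to a nearest multiple of $h$, and let $K$ be the selection constructed for $q$.*

*Let $W$ be a selection with $W(v)\subseteq K(v)$ for all $v$, and call the nodes in the sets $K(v)\setminus W(v)$ marked. If no path contains more than $d$ marked nodes, then $W$ is $h$-strict for a game $p^*$ such that $B(p^*,h/2)\subseteq B(p,r)$.*

**Proof.** Since $p$ is bounded, $q$ has finitely many outcomes, so $K$ is well-defined. Let $\mu(v)$ be the number of marked nodes on the path from the root to $v$, including $v$. Put
$$p^*_i(z):=q[h]_i(z)-h\,\mu(z)+\frac{(d+1)h}{2}.$$
The fine and the term $h\mu(z)$ together lie between $0$ and $(d+1)h$. So $\|p^*-q\|\le(d+1)h/2$, and hence $\|p^*-p\|\le(d+2)h/2=r-h/2$. This gives the inclusion of the balls.

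Take $v,j,w,w',z,z'$ as in the definition of strictness of $W$. Then $z\in Z_K(w)$, $z'\in Z_K(w')$, $\mu(z)=\mu(v)$ and $\mu(z')=\mu(w')$.

If $w'\in K(v)$, then $\mu(z')=\mu(z)+1$, and $q[h]_j(z)\ge q[h]_j(z')$ by Lemma 4. If $w'\notin K(v)$, then $\mu(z')=\mu(z)$, and $q[h]_j(z)>q[h]_j(z')$ by Lemma 4, where both sides are multiples of $h$. In both cases $p^*_j(z)\ge p^*_j(z')+h$. $\Box$

This brings us to the main result.

**Theorem 8.** *On every well-founded arena, each ball of bounded games of radius $r$ contains a ball of radius $r/3$ in which all games are locked on the same leaf.*

**Proof.** Apply Lemma 7 with $d=0$ and $W=K$, so that $h/2=r/3$. By Lemma 3(1) every game in $B(p^*,r/3)$ is locked on the unique leaf that can be reached from the root by following $K$. $\Box$

One third of the radius is spent on the rounding, one third on the fines, and one third remains. We now show that no other method leaves more.

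**Theorem 9.** *For every $c>1/3$ there are a finite two-player game $p$ and $r>0$ with the following property. Each ball of radius $cr$ contained in $B(p,r)$ contains two games whose subgame perfect equilibria end in different leaves.*

**Proof.** We may assume that $c\le1$. Put $r:=1/(2c)$ and $\rho:=r-1/2$. Then $r<3/2$ and $0\le\rho<1$. Choose a positive integer $m$ with $\rho+1/m<1$.

The tree has the shape of a centipede, with the root $w_m$. For $k=m,\dots,0$:

- at $w_k$ player 2 chooses between the leaf $e_k$ and the node $v_k$,
- at $v_k$ player 1 chooses between the leaf $b_k$ and the node $w_{k-1}$.

The last node $w_{-1}$ is a leaf, which we denote by $a$. The outcomes are
$$p(a):=(0,\,0),\qquad p(e_k):=(4,\,-3(k+1)),\qquad p(b_k):=\Big(-1+\frac{2k}{m},\,-3(m+2)\Big).$$
Since $r<3/2$, in every game from $B(p,r)$:

- player 1 strictly prefers each leaf $e_k$ to each leaf $b_l$,
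- player 2 ranks $a,e_0,\dots,e_m$ in strictly decreasing order, and strictly prefers all of them to each leaf $b_l$.

Suppose that $B(q,1/2)\subseteq B(p,r)$, so that $\|q-p\|\le\rho$. Let $k$ be the least index with $q_1(b_k)>q_1(a)-1$. It exists, because $q_1(b_m)>0>q_1(a)-1$.

We also have $q_1(b_k)<q_1(a)+1$. For $k=0$ this holds because $q_1(b_0)<0<q_1(a)+1$. For $k>0$ the minimality of $k$ gives
$$q_1(b_k)\le q_1(b_{k-1})+\frac2m+2\rho<(q_1(a)-1)+2.$$

So we can choose $t\in(0,1/2)$ with $|q_1(b_k)-q_1(a)|<2t$. Let $u^+$ result from $q$ by raising the payoff of player 1 at $a$ by $t$ and lowering it at $b_k$ by $t$. Let $u^-$ result from the opposite changes. Both games lie in $B(q,1/2)$.

In both games player 1 strictly prefers $a$ to each $b_l$ with $l<k$. So every subgame perfect equilibrium of either game leads from $w_{k-1}$ to $a$.

In $u^-$ player 1 moves at $v_k$ to $b_k$, and hence player 2 moves at $w_k$ to $e_k$. At each node above $w_k$ the player who moves strictly prefers $e_k$ to the leaf available there. So the equilibrium ends in $e_k$.

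In $u^+$ player 1 moves at $v_k$ towards $a$, and hence player 2 moves at $w_k$ to $v_k$. So no equilibrium ends in $e_k$. $\Box$

The factor 3 in the payoffs of player 2 can be replaced by any larger number. So beyond the constant $1/3$ even the equilibrium payoffs cannot be kept approximately constant.

Theorem 8 concerns the play. If we also want to fix the moves off the play, the constant has to depend on the size of the game. We can determine it almost exactly.

**Theorem 10.** *Let $L\ge0$ be an integer.*

1. *On a finite arena with fewer than $2^{L+1}$ leaves, each ball of radius $r$ contains a ball of radius $r/(L+3)$ in which all games have the same unique subgame perfect equilibrium.*
2. *On the one-player complete binary tree with $2^L$ leaves, the radius $r/(L+3)$ cannot be replaced by one larger than $r/(L+1)$.*

**Proof.** (1) We use Lemma 7 with $d=L$. Let $W(v)$ consist of one element of $K(v)$ that has the largest number of leaves below it. A marked node has at most half as many leaves below it as its parent, so no path contains more than $L$ marked nodes. All sets $W(v)$ are singletons, so the claim follows by Lemma 3.

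(2) Suppose that $s$ is a subgame perfect equilibrium of all games in $B(q,r')\subseteq B(0,r)$. Let $v$ be a non-leaf node and let $w$ be its child other than $s(v)$. Then $q_1(\mathit{leaf}(s^v))\ge q_1(\mathit{leaf}(s^w))+2r'$, as otherwise changing these two payoffs by less than $r'$ would make $w$ strictly better.

Applying this at the $L$ non-leaf nodes of the path that always deviates from $s$, we find two leaves whose payoffs differ by at least $2Lr'$. But $\|q\|\le r-r'$, so $Lr'\le r-r'$. $\Box$

## 4 Subgame perfect equilibria in typical games

A set $E\subseteq\mathcal P$ is ***porous*** if for some $c>0$ every ball, of any radius $r$, contains a ball of radius $cr$ disjoint from $E$. It is ***$\sigma$-porous*** if it is a countable union of porous sets. Porous sets are nowhere dense, so by Baire's theorem the complement of a $\sigma$-porous set is dense.

**Lemma 11.** *If all subgames of $p\in\mathcal P$ are locked, then $p$ has exactly one subgame perfect equilibrium.*

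**Proof.** Let the subgame rooted at $v$ be locked on $z_v$. For a non-leaf node $v$ let $s(v)$ be the child of $v$ on the path to $z_v$.

For each $l\ge1$ take a $1/l$-solution $t_l$ of $p$. Its restrictions are $1/l$-solutions of the subgames. So for each $v$ we have $\mathit{leaf}(t_l^v)=z_v$ for all sufficiently large $l$. Applying this to a non-leaf node $v$ and to $s(v)$ gives $z_v=z_{s(v)}$. The path that follows $s$ from $v$ is finite, so $\mathit{leaf}(s^v)=z_v$.

Let $w\in C(v)$ and $j=\mathit{turn}(v)$. For large $l$ the defining inequality for $t_l$ reads $p_j(z_v)\ge p_j(z_w)-1/l$. Hence $p_j(z_v)\ge p_j(z_w)$, so $s$ is a $0$-solution.

Finally, every subgame perfect equilibrium $t$ satisfies $\mathit{leaf}(t^v)=z_v$ for all $v$, so $t=s$. $\Box$

**Theorem 12.** *On every well-founded arena, all bounded games outside a $\sigma$-porous set have exactly one subgame perfect equilibrium.*

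**Proof.** Let $E_k$ be the set of games in which some subgame rooted at depth $k$ is not locked. Every node has finite depth, so by Lemma 11 it suffices to show that each $E_k$ is porous.

Take a ball $B(p,r)$. For each node $v$ of depth $k$ apply Theorem 8 to the ball of radius $r$ around the subgame of $p$ rooted at $v$. We obtain a ball of locked games of radius $r/3$, whose centre is within $2r/3$ of that subgame.

The subtrees rooted at depth $k$ are disjoint. So these centres, together with the values of $p$ at the leaves of depth smaller than $k$, form a game $p^*$ with $\|p^*-p\|\le2r/3$. The ball $B(p^*,r/3)$ is contained in $B(p,r)$ and is disjoint from $E_k$. $\Box$

This proof treats infinitely many subgames at once, so it needs the constant in Theorem 8 to be independent of the tree. Note that Theorem 12 also covers trees with more than continuum many leaves, on which no payoff function is injective. It should not be read probabilistically. If a single player picks a natural number and the payoffs are drawn independently and uniformly from $[0,1]$, then almost surely he has no best choice.

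Next we determine when the existence of an equilibrium can itself be made robust. To this end we define subtrees called ***fans***.

- A ***$0$-fan*** at $v$ is a path from $v$ to a leaf.
- A ***$(k+1)$-fan*** at $v$ consists of a path from $v$ to a node $y$, possibly equal to $v$, a countably infinite set of children of $y$, and a $k$-fan at each of these children.

The nodes of a fan that have infinitely many children in it are its ***forks***. Every maximal path of a $k$-fan contains $k$ forks. A fan is ***owned*** by player $i$ if he moves at all its forks. The ***fan depth*** $\mathit{fan}(v)\in\mathbb N\cup\{\infty\}$ is the supremum of the numbers $k$ for which there is a $k$-fan at $v$. The fan depth of $T$ is that of its root.

**Lemma 13.** *Let $v$ be a non-leaf node.*

1. *For all $w\in C(v)$ we have $\mathit{fan}(w)\le\mathit{fan}(v)$. If $\mathit{fan}(v)$ is finite, then equality holds for only finitely many $w$.*
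2. *$\mathit{fan}(v)\le1+\sup_{w\in C(v)}\mathit{fan}(w)$.*
3. *If $\mathit{fan}(v)\ge nk$, then some player owns a $k$-fan at $v$.*

**Proof.** A $k$-fan at a descendant of a node extends to a $k$-fan at that node by adding a path. In particular a $(k+1)$-fan at $v$ contains a $k$-fan at a child of $v$, and also one at $v$. These operations preserve ownership. Further, $k$-fans at infinitely many children of $v$ yield a $(k+1)$-fan at $v$. This proves (1) and (2).

For (3) it suffices to show the following by induction on $l$. If there is an $l$-fan at a node, then for some $l_1,\dots,l_n$ with the sum $l$, each player $i$ owns an $l_i$-fan at that node.

For $l=0$ this is clear. Consider an $(l+1)$-fan with the first fork $y$. The induction hypothesis gives a tuple $(l_1,\dots,l_n)$ for each child of $y$ in the fan, and infinitely many of these children have the same tuple. So player $j=\mathit{turn}(y)$ owns an $(l_j+1)$-fan, and each other player $i$ owns an $l_i$-fan, at the original node. $\Box$

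**Theorem 14.** *Consider a well-founded arena with the tree $T$. Let $E$ be the set of bounded games on it that have no subgame perfect equilibrium.*

1. *If $T$ has finite fan depth $d$, then $E$ is porous: each ball of radius $r$ contains a ball of radius $r/(d+3)$ disjoint from $E$.*
2. *If $T$ has infinite fan depth, then $E$ is dense in some ball.*

*In particular, $E$ is nowhere dense iff $T$ has finite fan depth.*

**Proof.** (1) We use Lemma 7 with this $d$. Let $W(v)$ consist of one arbitrary element of $K(v)$, together with all $w\in K(v)$ such that $\mathit{fan}(w)=\mathit{fan}(v)$. By Lemma 13(1) these sets are finite. Along a path the fan depth never increases and it drops at each marked node, so no path contains more than $d$ marked nodes. The claim follows by Lemma 3(2).

(2) Take a node of least rank among those of infinite fan depth. The fan depths of its children are finite, and by Lemma 13(2) they are unbounded. By Lemma 13(3) it has distinct children $w_1,w_2,\dots$ such that at each $w_k$ there is a $k$-fan $F_k$ owned by a single player. Let $p(z):=(1,\dots,1)$ if the leaf $z$ belongs to one of these fans, and $p(z):=(0,\dots,0)$ otherwise.

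We show that $E$ is dense in $B(p,1/2)$. Take $q$ in this ball and any $\delta>0$ with $\|q-p\|+\delta<1/2$. Fix $k>1/\delta$ and let $i$ be the owner of $F_k$. For a node $v$ of $F_k$ let $A(v)$ be the set of leaves of $F_k$ in the subtree rooted at $v$.

**Claim.** If $s$ is a subgame perfect equilibrium of $u\in B(p,1/2)$, then for each node $v$ of $F_k$ the leaf $\mathit{leaf}(s^v)$ lies in $A(v)$ and maximizes $u_i$ on $A(v)$.

*Proof.* We proceed by induction on the rank of $v$. For leaves the claim is clear, so let $v$ be a non-leaf node. By the induction hypothesis each child of $v$ in $F_k$ leads under $s$ to a leaf at which all payoffs exceed $1/2$. Below the other children all payoffs are smaller than $1/2$. So $s(v)$ lies in $F_k$.

If $v$ is not a fork, it has only one child in $F_k$ and we are done. If it is a fork, then player $i$ moves at $v$, and he selects the best of the maxima of $u_i$ on the sets $A(w)$, where $w$ ranges over the children of $v$ in $F_k$. $\Box$

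Let $\sigma(v):=\sup_{z\in A(v)}q_i(z)$. These numbers lie in $[1/2,3/2]$ and do not increase along the paths of $F_k$. There is a fork $y$ such that $\sigma(w)>\sigma(y)-\delta$ for all children $w$ of $y$ in $F_k$. Indeed, otherwise we could pass through $k$ forks and lose at least $\delta$ at each of them, while $k\delta>1$.

So there are distinct leaves $z_1,z_2,\dots$ in $A(y)$ with $q_i(z_l)>\sigma(y)-\delta$. Change $q$ into a game $u$ by putting
$$u_i(z_l):=\sigma(y)-\delta/l\quad(l\ge1),\qquad u_i(z):=q_i(z)-\delta\quad\text{for all other } z\in A(y).$$
Then $\|u-q\|\le\delta$, so $u\in B(p,1/2)$. Moreover $u_i$ has no maximum on $A(y)$. By the Claim $u\in E$. $\Box$

**Example 15.** The trees of the Ultimatum game and of the Bargaining game [2, Example 2] have fan depth 1, although the latter has plays of unbounded length. On these trees each ball of radius $r$ contains a ball of radius $r/4$ in which every game has a subgame perfect equilibrium.

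In contrast, consider the tree in which first a number $k$ is announced and then $k$ natural numbers are chosen in succession. It has the same rank $\omega$ as the Bargaining game, but its fan depth is infinite.

Finally, consider the games $G(i,\alpha)$ from [2, Example 3]. For $\alpha=2$ the tree is that of the Ultimatum game, and for $\alpha>2$ the children of the root are the roots of the trees with the indices $2\le\beta<\alpha$. By induction the fan depth for $\alpha=\omega\cdot k+l$, where $k,l\in\mathbb N$, is $k+1$. So the games without a subgame perfect equilibrium are nowhere dense iff $\alpha<\omega^2$. $\Box$

Theorem 14(2) shows that in Theorem 12 '$\sigma$-porous' cannot be replaced by 'porous', or even by 'nowhere dense'.

## 5 Conclusions

We showed that the equilibrium play of a bounded well-founded game can be made robust by a small change of the payoffs, with the optimal constant $1/3$ for all trees and all numbers of players. For entire equilibria of finite games with $N$ leaves, the best constant is within a factor $1+o(1)$ of $1/\log_2N$. Since the first constant is independent of the tree, a typical bounded well-founded game has exactly one subgame perfect equilibrium.

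Two questions remain. The first concerns payoffs that are bounded only from above, such as the negative integers considered in [2]. The minima that define $x$ may then fail to exist, and we do not know whether Theorem 12 still holds. The second concerns chance moves. Averaging destroys the grid on which Lemma 7 relies, and it would be interesting to know whether in this setting the play can still be locked with a constant independent of the tree.

## References

[1] D. Abreu (1988): On the theory of infinitely repeated games with discounting. *Econometrica* 56, pp. 383–396.

[2] K. R. Apt & S. Simon (2021): Well-founded extensive games with perfect information. In: *Proceedings TARK 2021*, EPTCS 335, pp. 7–21. arXiv:2106.11491.

[3] K. R. Apt & S. Simon (2023): Iterated elimination of weakly dominated strategies in well-founded games. In: *Proceedings TARK 2023*. arXiv:2307.07562.

[4] G. Carmona (2005): On games of perfect information: equilibria, ε-equilibria and approximation by simple games. *International Game Theory Review* 7, pp. 491–499.

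[5] R. Deville & J. P. Revalski (2000): Porosity of ill-posed problems. *Proceedings of the American Mathematical Society* 128, pp. 1117–1124.

[6] C. Harris (1985): Existence and characterization of perfect equilibrium in games of perfect information. *Econometrica* 53, pp. 613–628.

[7] P. S. Kenderov & R. E. Lucchetti (1996): Generic well-posedness of supinf problems. *Bulletin of the Australian Mathematical Society* 54, pp. 5–25.

[8] M. M. Seven (2026): New approaches to strategic thinking in dynamic games. arXiv:2609.21163.

[9] T. Tranæs (1998): Tie-breaking in games of perfect information. *Games and Economic Behavior* 22, pp. 148–161.
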